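# Sharp Ideal-Path Approximation of Gradient Descent Trajectories at Large Initialization without Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier retrained from existing weights starts far from the origin, and its losses during retraining depend on the whole route it takes. Xiao and Jia (2026) showed that, on strictly separable binary data, logistic gradient descent (GD) from an initialization of scale $R$ follows a piecewise linear *ideal path*. On a fixed window, their normalized error is $O(R^{-1/2})$, or $O(\log R/R)$ for small steps. We remove the separability assumption and determine the order of the error. For every finite binary or multiclass dataset, we prove matching upper and lower bounds in terms of one explicit integral along the ideal path. The constants are independent of the initial point, the window, and the step size, and the bounds also cover reshuffled minibatches and momentum. On a fixed window, the error has exact order $\log R/R$ if the path contains a degenerate segment, and is $O(1/R)$ otherwise. For almost every binary dataset, it is $O(1/R)$ on the entire half-line. In the degenerate cases, we construct finitely many corrections, of orders $\log R/R$, $\log\log R/R$, and so on, that reduce the error to $O(1/R)$ inside every segment.

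## 1. Introduction

Retraining a classifier from existing weights means starting GD far from the origin. The losses met along the way depend on the route of the parameters, which limiting-direction results (Soudry et al. 2018) do not describe. Xiao and Jia (2026) identified this route for full-batch logistic GD on strictly separable binary data. When started from $Ru_0+e_R$, divided by $R$, and reparameterized in two stages, the iterates approach a piecewise linear ideal path. For large $R$, their main theorem bounds the error on a window $[0,T]$ by
$$C_T\big(\|e_R\|/R+R^{-1/2}\big).$$
The term $R^{-1/2}$ becomes $\log(2+R)/R$ if the step size $\eta$ is at most $2/\Lambda$, where $\Lambda$ is the smoothness constant of the loss. The constant $C_T$ depends on $u_0$, $\eta$, and $T$.

This theorem leaves two questions open. The first is whether an ideal path exists when the new task is not separable. The iterates may then never classify all samples correctly, and large steps can keep them oscillating, so there is no small-loss regime to exploit. The second is the true size of the error, for which the theorem gives no lower bound.

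We answer both questions. For general data, the second stage of the path increases only those margins that can be made positive. In both stages, the error is governed by *idle* samples, which exert no force of their own on the ideal velocity but exert an exponentially small one on GD. The order of the unnormalized error is the logarithm of the total idle force along the ideal path.

### 1.1. Contributions

- We construct the ideal path for arbitrary finite data under the binary or multiclass logistic loss. For separable binary data it is the path of Xiao and Jia (see Section 2).

- We prove a two-sided error bound for every initial point, window, and step size, with a constant depending only on the weighted data. It gives the rate $\log R/R$ with no step-size condition and identifies exactly when this rate is attained. For almost all binary data, it gives $O(1/R)$ uniformly for all time (see Section 3.1).

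- We compute the logarithmic error itself. On each segment it is a finite sum of iterated logarithms, whose coefficients do not depend on the step size, minibatch order, or momentum (see Section 3.2).

- We derive quantitative predictions for peak evaluation loss and cumulative training loss, and give examples showing that the terms in our bounds are needed (see Sections 4 and 5).

### 1.2. Related Work

**Implicit bias and margin geometry.** Soudry et al. (2018) fix the initialization and let time grow. Their residual is bounded for almost all separable datasets, and they treat degenerate datasets by a recursion that produces iterated logarithms. That recursion is the model for our Theorem 4, which concerns a different limit and every segment of the path. Wu et al. (2023) allow any constant step size on nondegenerate separable data. Ji and Telgarsky (2018) split general binary data into a separable part and a remainder, and study GD from the origin with small steps. Our second stage uses their decomposition.

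**Initialization scale and training trajectories.** The closest work is Xiao and Jia (2026). We take from it the two-stage path and clock, the decreasing-speed argument for finiteness, and the comparison-point argument for entry times. Tyurin (2024) relates large-step logistic GD to the batch perceptron.

**Perturbations of polyhedral dynamics.** Sharifnassab et al. (2018) prove that subgradient flows of polyhedral convex functions have bounded sensitivity to cumulative perturbations. Sharifnassab and Golestani (2019) extend this to time discretization and to smoothing by compactly supported kernels. The softmax has exponential tails, whose effect decides between the rates $1/R$ and $\log R/R$. We measure this effect with the perceptron cycling theorem (Minsky and Papert 1969, Block and Levin 1970; see Amaldi and Hauser 2005 for extensions). Lemma 8 is a continuous-time form of that classical theorem, proved here for completeness.

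## 2. Construction of the Ideal Path

We describe the loss and the updates, define the two stages, and then introduce the quantity that controls the error.

### 2.1. Logistic GD at large initialization

Sample $i\in\{1,\dots,n\}$ has a weight $p_i>0$, with $\sum_ip_i=1$, and $m\ge2$ vectors $z_{i0}=0,z_{i1},\dots,z_{i,m-1}\in\mathbb R^d$. Define
$$L_i(w)=\log\sum_je^{-z_{ij}^\top w},\qquad L=\sum_ip_iL_i,\qquad q_{ij}(w)=e^{-z_{ij}^\top w-L_i(w)},\qquad M=\max_{i,j}\|z_{ij}\|.$$
The case $m=2$ is binary logistic regression with signed features $z_i=z_{i1}$. For multiclass cross-entropy, $z_{ij}^\top w$ is the correct logit minus the $j$th incorrect logit. We make no further assumption on these vectors.

Starting from $w_0=Ru_0+e_R$, with $R>0$, consider any sequence satisfying
$$w_{k+1}=w_k-\eta_k\sum_ip_i\nabla L_i(w_{k,i}),\qquad \|w_{k,i}-w_k\|+M\eta_k\le\delta,\qquad \eta_k>0,\quad\sum_k\eta_k=\infty. \tag{1}$$
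This includes the following methods.

- *Fixed-step GD.* Take $w_{k,i}=w_k$ and $\delta=M\eta$.
- *Reshuffled minibatches.* Each epoch uses every term $\eta p_i\nabla L_i$ once, in any order and grouping. Let $k$ count epochs and take $\delta=2M\eta$.
- *Heavy-ball momentum.* Suppose $x_{k+1}=x_k-\eta\nabla L(x_k)+\mu(x_k-x_{k-1})$, with $x_{-1}=x_0$ and $0\le\mu<1$. The standard auxiliary sequence $w_k=x_k+\frac{\mu}{1-\mu}(x_k-x_{k-1})$ satisfies (1) with $w_{k,i}=x_k$, $\eta_k=\eta/(1-\mu)$, and $\delta=M\eta/(1-\mu)^2$.

### 2.2. Stage 1: Negative-Margin Correction

Let $H_i(x)=\max_j(-z_{ij}^\top x)$ and $H=\sum_ip_iH_i\ge0$. The zero set of $H$ is the cone
$$C=\{x:z_{ij}^\top x\ge0\text{ for all }i,j\}.$$
The first stage solves $\dot y\in-\partial H(y)$ with $y(0)=u_0$. Write $\tau_*$ for its first time in $C$, and $E=y(\tau_*)$.

### 2.3. Stage 2: Growth of the Separable Margins

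The margins that can be made positive within $C$ are indexed by
$$\mathcal S=\{(i,j):z_{ij}^\top x>0\text{ for some }x\in C\}.$$
Let $\Pi$ be the orthogonal projection onto $\{z_{ij}:(i,j)\notin\mathcal S\}^\perp$. The data are strictly separable when $\mathcal S$ contains all pairs with $j\ge1$, and then $\Pi$ is the identity.

If $\mathcal S\ne\emptyset$, put $b(x)=\min_{(i,j)\in\mathcal S}(\Pi z_{ij})^\top x$. Let $x_E$ solve $\dot x_E\in-\partial(-b)(x_E)$ with $x_E(0)=E$. The ideal path is
$$P(r)=\begin{cases}y(r),&0\le r\le\tau_*,\\ x_E(r-\tau_*),&r>\tau_*.\end{cases} \tag{2}$$
If $\mathcal S=\emptyset$, the first stage lasts forever and $P=y$, which rests at $E$ after time $\tau_*$.

### 2.4. Geometric Properties of the Ideal Path

The two stages have a common form. A *system* is a finite collection of groups of vectors $(a_{ij})_j$, with group weights $p_i>0$ summing to one. Its *potential* and *gaps* are
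$$f(x)=\sum_ip_i\max_j(-a_{ij}^\top x),\qquad g_{ij}(x)=a_{ij}^\top x-\min_la_{il}^\top x. \tag{3}$$
A *flow* of the system is a solution of $\dot X\in-\partial f(X)$. Stage 1 is a flow of the *correction system*, in which $a_{ij}=z_{ij}$. Stage 2 is a flow of the *margin system*, whose single group is $(\Pi z_{ij})_{(i,j)\in\mathcal S}$.

A *representation* of a vector $v$ is a choice of probability vectors $\alpha_i$ such that $v=\sum_ip_i\sum_j\alpha_{ij}a_{ij}$. An index $(i,j)$ is *idle* for $v$ if $\alpha_{ij}=0$ in every representation. The set $\mathcal I(v)$ of idle indices can be found by linear programming.

A *segment* of $P$ is a maximal interval of positive length, within one stage, on which the velocity is constant.

**Proposition 1 (Geometry for arbitrary data).** *The time $\tau_*$ is finite, and $P$ is uniquely defined and piecewise linear. Its number of segments is bounded in terms of the data and weights. On each segment, every idle gap is a nonnegative affine function of $r$.*

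Using at each $r$ the system of the current stage, define the *idle exposure*
$$D_R(T)=R\int_0^T\sum_{(i,j)\in\mathcal I(\dot P(r))}e^{-R\,g_{ij}(P(r))}\,dr. \tag{4}$$
By Proposition 1, this is a finite sum of elementary integrals.

We call a segment *degenerate* if some idle gap vanishes identically on it. In binary correction, this means that the path slides along a sample's zero-margin hyperplane while that sample's coefficient is forced to equal $0$ or $1$.

## 3. Convergence Results

### 3.1. Sharp Uniform Error Bounds

Without separability, the iterates may never enter $C$, so the change of clock needs a tolerance. Put $\rho=2(\log m+M\delta)$. For strictly separable data we also allow $\rho=0$, and all results hold for either choice. Define
$$\widehat H_k=\sum_ip_iH_i(w_{k,i}),\qquad \kappa=\min\{k:\widehat H_k\le\rho\},\qquad Q_k=\sum_{(i,j)\in\mathcal S}p_iq_{ij}(w_{k,i}).$$
If $\mathcal S=\emptyset$, set $\kappa=\infty$ instead. Starting from $r_0=0$, let
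$$r_{k+1}-r_k=\begin{cases}\eta_k/R,&k<\kappa,\\ \eta_kQ_k/R,&k\ge\kappa,\end{cases}\qquad P_R(r_k)=\frac{w_k}R, \tag{5}$$
with linear interpolation between nodes. For fixed-step GD on separable binary data and $\rho=0$, the paths $P_R$ and $P$ are exactly those of Xiao and Jia (2026). Write
$$\mathcal E_R(T)=\sup_{0\le r\le T}\|P_R(r)-P(r)\|,\qquad \Theta_R(T)=1+\delta+\|e_R\|+\log\big(1+D_R(T)\big).$$

**Theorem 2 (Order of the path error).** *The path $P_R$ is defined on all of $[0,\infty)$. There is a constant $K$, depending only on the data and weights, such that*
$$K^{-1}\,\Theta_R(T)\ \le\ 1+\delta+R\,\mathcal E_R(T)\ \le\ K\,\Theta_R(T) \tag{6}$$
*for every $R>0$, every $u_0$ and $e_R$, every sequence satisfying (1), and every $T\in[0,\infty]$.*

**Corollary 3 (Convergence rates).** *In parts (a) and (c), $K$ again depends only on the data and weights.*

*(a) For all data, all $R>0$, and all finite $T$,*
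$$\mathcal E_R(T)\le K\,\frac{\|e_R\|+\delta+\log(2+RT)}R.$$

*(b) Fix $u_0$ and a finite $T>0$, and let $R\to\infty$ with $\delta$ and $\|e_R\|$ bounded. If a degenerate segment meets $(0,T)$, then $\mathcal E_R(T)$ has exact order $\log R/R$. Otherwise $\mathcal E_R(T)=O(1/R)$.*

*(c) Let $m=2$, and fix $n$, $d$, and the weights. For all $(z_1,\dots,z_n)$ outside a set of Lebesgue measure zero, separable or not,*
$$\sup_{r\ge0}\|P_R(r)-P(r)\|\le K\,\frac{1+\delta+\|e_R\|}R\qquad\text{for all }R,\ u_0,\ e_R.$$

For $\|e_R\|=o(R)$, part (a) gives convergence even with step sizes $\eta=o(R)$ and windows $T=e^{o(R)}$. Part (b) shows that the logarithm in the small-step bound of Xiao and Jia is needed precisely on degenerate paths.

### 3.2. Logarithmic Corrections

The logarithmic error is a definite displacement that can be computed. Put $\ell_0=R$ and $\ell_{k+1}=\log\ell_k$.

**Theorem 4 (Expansion on each segment).** *Fix $u_0$, and let $R\to\infty$ with $\delta$ and $\|e_R\|$ bounded. For each segment $I$ of $P$, there are finitely many vectors $h_{I,1},\dots,h_{I,N}$ such that*
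$$P_R(r)=P(r)+\frac{h_{I,1}\ell_1+h_{I,2}\ell_2+\dots+h_{I,N}\ell_N}R+O\!\left(\frac1R\right), \tag{7}$$
*uniformly on compact subsets of the interior of $I$. These vectors depend only on the data, weights, and $u_0$, and are produced by the finite procedure in Appendix C.2. If $I$ is degenerate, then $h_{I,1}\ne0$.*

### 3.3. Proof Sketch

Let $h$ be the difference between the unnormalized actual and ideal paths. Its derivative is a nonnegative combination of finitely many fixed vectors $\xi=a_{ij}-a_{il}$. After discarding terms of bounded total size, a vector $\xi$ appears only when $\xi^\top h$ is below a threshold of order $1+\delta+\log(1+D_R)$. Thus $h$ evolves like the weight vector of a perceptron, and the cycling theorem bounds it independently of the elapsed time.

For the lower bound, each segment has a direction in which all idle indices push forward and the remaining indices exert no net force. If $h$ stayed small, the accumulated push would be comparable to the idle exposure.

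The cycling theorem also shows that the iterates stay within $O(1+\delta)$ of $C$ after entry. The nonseparable samples then change the weights of the separable ones only by factors $e^{O(1+\delta)}$. The same estimates therefore apply in Stage 2.

Finally, the idle indices with constant gap on a segment form a smaller margin system. They move the trajectory until their gaps reach the logarithm of the segment's duration. Applying this description recursively gives Theorem 4.

## 4. Path Functionals

Let $L_{\rm ev}$ and $H_{\rm ev}$ be defined like $L$ and $H$, using a finite evaluation set. For finite $S$, put $N_R=\min\{k:r_k\ge S\}$.

**Corollary 5 (Peak and cumulative losses).** *There is a constant $K$, depending only on the weighted training and evaluation data, such that*
$$\Big|\max_{k\le N_R}L_{\rm ev}(w_k)-R\max_{r\le S}H_{\rm ev}(P(r))\Big|\le K\,\Theta_R(S).$$
*If $\mathcal S\neq\emptyset$, then also*
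$$\Big|\sum_{k<\kappa}\eta_kL(w_k)-\frac{R^2}2\big(\|u_0\|^2-\|E\|^2\big)\Big|\le K\,\Theta_R(\tau_*)\big(R\tau_*+\Theta_R(\tau_*)\big).$$

The leading terms are those found by Xiao and Jia for separable binary data. For almost all binary data, with $\delta$ and $\|e_R\|$ bounded, the unnormalized peak is now predicted to within a constant independent of both $R$ and $S$.

## 5. Analytic Examples

All examples use fixed-step binary GD with $e_R=0$. The weights are equal unless stated otherwise.

**A nondegenerate path.** The running example of Xiao and Jia has $z_1=(2,0)$, $z_2=(1,2)$, and $u_0=(-1,-1/5)$. Its successive velocities are $(3/2,1)$, $(1,0)$, $(2,0)$, and $(8/5,4/5)$. Every idle gap on the first three segments has nonzero slope, and the last segment has no idle index. Hence $\mathcal E_R(\infty)=O(1/R)$. This agrees with their computations on a short window: their reported errors at $R=5,10,20,40,80$, multiplied by $R$, are $0.63$, $0.67$, $0.71$, $0.71$, $0.71$.

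**A nonseparable path.** Take $z_1=(1,0)$, $z_2=(-1,0)$, $z_3=(1,1)$, and $u_0=(1,-2)$. The velocity is $(0,1/3)$ until $r=3$, and then $(-1/6,1/6)$ until the path reaches the origin at $\tau_*=9$. Only the third margin is separable, and the second stage has velocity $\Pi z_3=(0,1)$. Here $D_R(\infty)\le15+6Re^{-R}$, so $\mathcal E_R(\infty)\le K(1+\eta)/R$ for every $\eta>0$.

**A degenerate path.** Take $z_1=(1,0,0)$, $z_2=(0,1,0)$, $z_3=(0,1,1)$, and $u_0=-z_1$. During correction, the last two samples have zero margin and zero coefficient. The procedure in Appendix C.2 passes to the system $\{z_2,z_3\}$ and then to $\{z_3-z_2\}$. It gives
$$RP_R(r)=\big(R(r/3-1),\ \log R,\ \log\log R\big)+O(1),\qquad0<r<3.$$

**The term $1+\delta$.** Take $d=1$, $z_1=1$, $z_2=-1$, $p=(3/4,1/4)$, and $u_0=0$. Then $P\equiv0$ and $D_R\equiv0$. The first iterate is $\eta/4$, and for $\eta\le4$ the iterates converge to $\log3$. Thus $\mathcal E_R(\infty)\ge\max\{1,\eta/4\}/R$, so neither $1$ nor $\delta$ can be dropped from the bound on $R\,\mathcal E_R$.

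## 6. Conclusion

Ideal paths describe logistic training at large initialization on every finite dataset. The idle exposure determines the order of the approximation error, and a finite recursion computes its logarithmic terms. Our constants come partly from a compactness argument and are not explicit. The genericity statement in Corollary 3(c) is proved only for two classes, and the update rule (1) does not cover sampling with replacement.

## Appendix A. Geometry of the Ideal Path

In Appendices A and B, the symbols $\lesssim$, $O(\cdot)$, $K$, and $c>0$ involve constants that depend only on the system. For a general system, $M$ denotes the largest norm of its vectors. We use the error bound of Hoffman (1952): for each matrix $G$ there is $K$ such that $\operatorname{dist}(x,\{y:Gy\le0\})\le K\|[Gx]_+\|$ for all $x$.

### A.1. Idle indices

The set $-\partial f(x)$ consists of the vectors having a representation supported on the indices with $g_{ij}(x)=0$. Every representation $\alpha$ of $v$ satisfies
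$$f(x)+v^\top x=\sum_{i,j}p_i\alpha_{ij}g_{ij}(x). \tag{8}$$

Suppose $v$ has a representation, and let $F_i$ be the set of non-idle indices in group $i$. By averaging representations, we fix one, denoted $\alpha$, that is positive on every $F_i$. Define
$$V=\operatorname{span}\{a_{ij}-a_{il}:j,l\in F_i,\text{ all }i\},\qquad C_v=\{x:v\in-\partial f(x)\}.$$
Let $\Pi_v$ be the orthogonal projection onto $V^\perp$. Put $\xi_{ij}=\Pi_v(a_{ij}-a_{il})$, which is the same for every $l\in F_i$ and vanishes for $j\in F_i$.

**Lemma 6 (Structure of idle indices).**

*(a) We have*
$$C_v=\{x:f(x)=-v^\top x\}=\{x\in V^\perp:\xi_{ij}^\top x\ge0\text{ for all }(i,j)\in\mathcal I(v)\}.$$
*On this cone, $g_{ij}(x)=\xi_{ij}^\top x$. For all $x$, $\operatorname{dist}(x,C_v)\le K_v\,(f(x)+v^\top x)$, where $K_v$ depends only on the system and $v$.*

*(b) There is $\nu\in V^\perp$ such that $\xi_{ij}^\top\nu\ge1$ for all $(i,j)\in\mathcal I(v)$.*

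*Proof.* By (8), both $x\in C_v$ and $f(x)=-v^\top x$ are equivalent to $g_{il}(x)=0$ for all $i$ and $l\in F_i$. This says that $(a_{il}-a_{ij})^\top x\le0$ for all $l\in F_i$ and all $j$, which gives the second description of $C_v$ and the formula for the gaps. By (8), the violation of each of these inequalities is at most a constant times $f(x)+v^\top x$. Hoffman's bound completes (a).

If (b) fails, the origin lies in the convex hull of the idle $\xi_{ij}$. By the definition of $V$, there is then an array $\epsilon_{ij}$ with zero sum in each group and $\sum_{i,j}\epsilon_{ij}a_{ij}=0$, whose idle entries are nonnegative and not all zero. For small $s>0$, the array $\alpha_{ij}+s\epsilon_{ij}/p_i$ represents $v$ and is positive at an idle index. This is a contradiction. ∎

### A.2. Proof of Proposition 1

Let $v(x)$ be the minimum-norm element of $-\partial f(x)$. It takes finitely many values, which we call the *velocities* of the system. We apply Lemma 6 only to these vectors, so the associated $\alpha$, $\nu$, and $K_v$ range over finite sets.

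**Lemma 7 (Polyhedral flows).** *There is a unique flow from each point $x$. It follows the line $x+tv$, where $v=v(x)$, until this line leaves $C_v$, and its speed then strictly decreases. Along this line, $f$ decreases at rate $\|v\|^2$. Moreover, $v\in V^\perp$.*

*Proof.* Uniqueness follows from the monotonicity of $\partial f$. Since $f$ is polyhedral and $v$ has minimum norm, for small $t>0$,
$$f(x+tv)=f(x)+t\max_{u\in-\partial f(x)}(-u^\top v)=f(x)-t\|v\|^2=-v^\top(x+tv).$$
Thus $x+tv\in C_v$ for small $t\ge0$, which also gives $v\in V^\perp$. The line solves the inclusion for as long as it stays in $C_v$, where $f(\cdot)=-v^\top(\cdot)$.

At its exit point $x'$ we have $v\in-\partial f(x')$. Also $v(x')\ne v$, since otherwise the line would remain in $C_v$. Hence $\|v(x')\|<\|v\|$. There are finitely many velocities, so the construction ends after a bounded number of segments. ∎

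*Proof of Proposition 1.* Outside $C$, the function $H$ is not minimal, so the correction velocity is one of finitely many nonzero vectors. Therefore $\tau_*<\infty$ and
$$H(y(\tau))\ge c(\tau_*-\tau),\qquad0\le\tau\le\tau_*. \tag{9}$$
The other statements follow from Lemmas 6(a) and 7, applied to the two systems. ∎

In the correction system, $v=0$ has the representation $\alpha_{i0}=1$, so $0\in F_i$ for all $i$. By Lemma 6, the non-idle margins vanish on $C_0=C$, while $\nu\in C$ makes all idle margins positive. Consequently,
$$\mathcal I(0)=\mathcal S,\qquad\Pi_0=\Pi,\qquad\xi_{ij}=\Pi z_{ij}. \tag{10}$$

## Appendix B. Proof of Path Convergence

### B.1. Soft paths and the cycling lemma

A Lipschitz curve $W$ is a *$B$-soft path* of a system if, almost everywhere,
$$\dot W=\sum_ip_i\sum_j\lambda_{ij}a_{ij},\qquad\lambda_{ij}=\frac{e^{-a_{ij}^\top W+\beta_{ij}}}{\sum_le^{-a_{il}^\top W+\beta_{il}}},$$
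where the $\beta_{ij}(t)$ are measurable and $|\beta_{ij}|\le B$. Its speed is at most $M$, and
$$\lambda_{ij}=\exp\big(-g_{ij}(W)+O(1+B)\big). \tag{11}$$
For any velocity $v$, in the notation of Appendix A.1,
$$\dot W-v=\sum_ip_i\sum_j\sum_{l\in F_i}\lambda_{ij}\alpha_{il}(a_{ij}-a_{il}),\qquad\Pi_v(\dot W-v)=\sum_{(i,j)\in\mathcal I(v)}p_i\lambda_{ij}\xi_{ij}. \tag{12}$$

**Lemma 8 (Perceptron cycling in continuous time).** *For each finite $\Xi\subset\mathbb R^d$ there is $\Gamma$ with the following property. Let $A>0$, and let $h$ be absolutely continuous on $[0,T]$ with $\dot h=\sum_{\xi\in\Xi}c_\xi(t)\xi$. Suppose that each $c_\xi$ is nonnegative, integrable, and zero whenever $\xi^\top h(t)>A$. Then $\|h(T)\|\le\|h(0)\|+\Gamma A$.*

*Proof.* Call such a curve admissible with threshold $A$. We use induction on $\dim\operatorname{span}\Xi$, the case of dimension zero being trivial. The component of $h$ orthogonal to this span is constant, so we may assume that $\Xi$ spans the space. By scaling, we may take $A=1$.

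It suffices to find $N_0$ such that no admissible curve passes from norm $N\ge N_0$ to norm $N+1$, for then $\Gamma=N_0+1$ works. Suppose there is no such $N_0$. After restricting time intervals and passing to a subsequence, we obtain admissible curves $h_k$ on $[0,T_k]$ with
$$\|h_k(0)\|=N_k\to\infty,\qquad\|h_k(t)\|\ge N_k,\qquad\|h_k(T_k)\|=N_k+1,\qquad h_k(0)/N_k\to u.$$
Let $\pi$ be the projection onto $u^\perp$, and put
$$\Xi_0=\Xi\cap u^\perp,\qquad\Xi_-=\{\xi\in\Xi:\xi^\top u<0\},\qquad\sigma=\min_{\xi\in\Xi\setminus\Xi_0}|\xi^\top u|>0.$$
Consider the cone $U=\{h:u^\top h>0,\ \|\pi h\|\le\epsilon\|h\|\}$. For small $\epsilon>0$, its points satisfy $u^\top h\ge\|h\|/2$, and $\xi^\top h\ge\sigma\|h\|/4$ whenever $\xi^\top u>0$. For large $k$, the curve $h=h_k$ therefore starts inside $U$ and uses only $\Xi_0\cup\Xi_-$ while it stays there.

Take $t$ with $h([0,t])\subset U$, and write
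$$x=u^\top h,\qquad y=\|\pi h\|,\qquad\mu=\int_0^t\sum_{\xi\in\Xi_-}c_\xi .$$
Then $x(t)-x(0)\le-\sigma\mu$. On $[0,t]$, the curve $s\mapsto\pi h(0)+\int_0^s\sum_{\xi\in\Xi_0}c_\xi\xi$ stays within $O(\mu)$ of $\pi h$. It is thus admissible for $\Xi_0$ with threshold $1+O(\mu)$. The induction hypothesis gives
$$y(t)-y(0)\le\Gamma'(1+\mu),$$
where $\Gamma'$ depends only on $\Xi$ and $u$. Choose $\epsilon$ so that also $\epsilon\Gamma'\le\min\{\sigma/4,1/2\}$. Convexity of $\sqrt{x^2+y^2}$ yields
$$0\le\|h(t)\|-\|h(0)\|\le\frac{x(t)}{\|h(t)\|}\big(x(t)-x(0)\big)+\frac{y(t)}{\|h(t)\|}\big(y(t)-y(0)\big)\le\frac12-\frac{\sigma\mu}4. \tag{13}$$
Hence $\mu\le2/\sigma$ and $y(t)\le y(0)+O(1)=o(N_k)$, uniformly in $t$. For large $k$, the curve cannot reach the boundary of $U$. We may then take $t=T_k$ in (13), which gives the contradiction $1\le1/2$. ∎

We apply Lemma 8 with $\Xi=\{a_{ij}-a_{il}:\text{all }i,j,l\}$.

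**Lemma 9 (Stability of soft paths).** *Any two $B$-soft paths satisfy $\|W(t)-\widetilde W(t)\|\le\|W(0)-\widetilde W(0)\|+KB$ for all $t\ge0$.*

*Proof.* The Jacobian of the softmax at a probability vector $\lambda$ is $\sum_{j<l}\lambda_j\lambda_l(\mathbf e_j-\mathbf e_l)(\mathbf e_j-\mathbf e_l)^\top$, where the $\mathbf e_j$ are coordinate vectors. Integrate it between the two vectors of logits in each group. For $h=W-\widetilde W$, this gives
$$\dot h=\sum_ip_i\sum_{j<l}c_{ijl}\big(\theta_{ijl}-(a_{ij}-a_{il})^\top h\big)(a_{ij}-a_{il}),\qquad0\le c_{ijl}\le1,\quad|\theta_{ijl}|\le4B.$$
Each nonzero term is a positive multiple of some $\xi\in\Xi$ with $\xi^\top h\le4B$. Apply Lemma 8 and let $A\downarrow4B$. ∎

### B.2. Two-Sided Approximation within a Stage

**Lemma 10 (Soft paths and flows).** *Let $W$ be a $B$-soft path and $X$ a flow of the same system on $[0,T]$, with $T<\infty$. Put*
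$$\mathcal E=\sup_{[0,T]}\|W-X\|,\qquad D=\int_0^T\sum_{(i,j)\in\mathcal I(\dot X)}e^{-g_{ij}(X)}\,dt.$$
*Then*
$$\mathcal E\le\|W(0)-X(0)\|+K\big(1+B+\log(1+D)\big),\qquad\log(1+D)\le K(1+B+\mathcal E). \tag{14}$$

*Proof.* Let $h=W-X$.

*Upper bound.* Let $\alpha_*$ be the smallest positive entry in the fixed representations of the velocities, and put
$$A=1+2B+\log(1/\alpha_*)+\log(1+D).$$
On a segment with velocity $v$, the first formula in (12) gives $\dot h$. Since $X\in C_v$, for $l\in F_i$ we have
$$\frac{\lambda_{ij}}{\lambda_{il}}\le\exp\big(2B-g_{ij}(X)-(a_{ij}-a_{il})^\top h\big). \tag{15}$$

If $j,l\in F_i$, combine the terms $(j,l)$ and $(l,j)$ into
$$p_i(\lambda_{ij}\alpha_{il}-\lambda_{il}\alpha_{ij})(a_{ij}-a_{il}),$$
ordering $j,l$ so that the coefficient is nonnegative. A positive coefficient implies $\lambda_{ij}/\lambda_{il}>\alpha_*$. By (15), it therefore implies $(a_{ij}-a_{il})^\top h\le A$.

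Let $\zeta(t)$ be the sum of the terms in which $j$ is idle and $(a_{ij}-a_{il})^\top h>A$. For these terms, (15) gives $\lambda_{ij}\le e^{-g_{ij}(X)}/(1+D)$. Hence $\int_0^T\|\zeta\|\,dt\le2M$. The curve $h(t)-\int_0^t\zeta$ is then admissible with threshold $A+4M^2$. Lemma 8, applied on each interval $[0,t]$, proves the first inequality.

*Lower bound.* On a segment with velocity $v$, take $\nu$ from Lemma 6(b). The gaps are $2M$-Lipschitz, so (11) and (12) give
$$\nu^\top\dot h\ge\sum_{(i,j)\in\mathcal I(v)}p_i\lambda_{ij}\ge e^{-K(1+B+\mathcal E)}\sum_{(i,j)\in\mathcal I(v)}e^{-g_{ij}(X)}.$$
The integral of the left side over the segment is at most $2\|\nu\|\mathcal E$. Summing over the boundedly many segments gives $D\lesssim\mathcal E\,e^{K(1+B+\mathcal E)}$, and the second inequality follows. ∎

Since $D\lesssim T$, Lemma 10 implies in particular that
$$\|W(t)-X(t)\|\le\|W(0)-X(0)\|+K\big(B+\log(2+t)\big). \tag{16}$$

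### B.3. Post-Entry Trajectory Approximation

**Lemma 11 (Reduction to the idle indices).** *Suppose that $0$ has a representation, and use the notation of Lemma 6 with $v=0$. Let $W$ be $B$-soft on $[0,\infty)$, with $f(W(0))\le B$. Then, for all $t$,*
$$\|W(t)-\Pi_0W(t)\|\le\operatorname{dist}(W(t),C_0)\lesssim1+B.$$
*If $\mathcal I(0)\ne\emptyset$, the clock $s(t)=\int_0^t\sum_{\mathcal I(0)}p_i\lambda_{ij}$ increases to infinity. The curve defined by $Y(s(t))=\Pi_0W(t)$ is an $O(1+B)$-soft path of the one-group system $(\xi_{ij})_{\mathcal I(0)}$, and*
$$\frac{dt}{ds}=\exp\Big(\min_{\mathcal I(0)}\xi_{ij}^\top Y+O(1+B)\Big). \tag{17}$$

*Proof.* The $0$-soft path $U$ from $W(0)$ is the gradient flow of $\sum_ip_i\log\sum_je^{-a_{ij}^\top x}$. This function lies between $f$ and $f+O(1)$, so $f(U(t))\le B+O(1)$. By Lemma 9, $f(W(t))\lesssim1+B$. Lemma 6(a) gives the distance bound and the inclusion $C_0\subset V^\perp$.

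The Lipschitz functions $g_{ij}(x)$ and $\xi_{ij}^\top x$ agree on $C_0$. For idle indices, (11) therefore gives
$$p_i\lambda_{ij}=\exp\big(-\xi_{ij}^\top\Pi_0W+O(1+B)\big).$$
Together with the second formula in (12), this proves (17) and the softness of $Y$. If $s(t)$ were bounded, then $\Pi_0W$ would be bounded. By (17), $\dot s$ would then be bounded away from zero, which is impossible. ∎

### B.4. Bounds on the Entry Time

For the rest of this appendix, $W$ is the linear interpolation of the iterates at the times $t_k=\sum_{l<k}\eta_l$. On $[t_k,t_{k+1})$ we have $\lambda_{ij}=q_{ij}(w_{k,i})$ and $\|W(t)-w_{k,i}\|\le\delta$. Thus $W$ is an $M\delta$-soft path of the correction system, and $|H(W(t))-\widehat H_k|\le M\delta$.

**Lemma 12 (Entry in linear time).** *If $\mathcal S\ne\emptyset$, then $\kappa<\infty$ and, for every $t\ge0$,*
$$t_\kappa\le t+K\big(1+\delta+\operatorname{dist}(W(t),C)\big).$$

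*Proof.* Put $\rho_1=\log m+M\delta$. The entropy of $(q_{ij}(w))_j$ equals $\sum_jq_{ij}(w)z_{ij}^\top w+L_i(w)$ and is at most $\log m$. Since $L_i\ge H_i$, during step $k$ we have
$$W^\top\dot W\le\rho_1-\widehat H_k,\qquad x^\top\dot W\ge0\quad\text{for all }x\in C. \tag{18}$$
Assume $t<t_\kappa$ and consider times in $[t,t_\kappa)$, where $\widehat H_k>\rho$.

Suppose first that $\rho=2\rho_1$, and let $\psi=\operatorname{dist}(W,C)$. Here $0<\widehat H_k/2\le H(W)\le2\widehat H_k$, so Lemma 6(a) gives $0<\psi\lesssim\widehat H_k$. By (18),
$$\psi\dot\psi=(W-\operatorname{proj}_CW)^\top\dot W\le-\widehat H_k/2.$$
Hence $\dot\psi\le-c$, which proves the claim in this case.

Now suppose that the data are strictly separable and $\rho=0$. We adapt the comparison point of Xiao and Jia (2026, Appendix B.3). Choose $\nu$ with $z_{ij}^\top\nu\ge1$ for all $i$ and all $j\ge1$. Some sample has a negative margin at $w_{k,i}$, so $q_{i0}(w_{k,i})<1/2$. Thus $\nu^\top\dot W\ge p_*/2$, where $p_*=\min_ip_i$. Set
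$$A=\operatorname{dist}(W(t),C)+\rho_1,\qquad\bar w=\operatorname{proj}_CW(t)+(4A/p_*)\nu.$$
By (18), the derivative of $\frac12\|W-\bar w\|^2$ is at most $\rho_1-2A\le-A$. Its value at time $t$ is $O(A^2)$, so $t_\kappa-t\lesssim A$. ∎

### B.5. Completing the proof of Theorem 2

*Proof of Theorem 2.* Let $X(t)=RP(t/R)$, $Z(t)=RP_R(t/R)$, and $t_*=R\tau_*$. By homogeneity, $X$ is a flow of the relevant system in each stage. The quantity $D_R(T)$ is the sum of the integrals $D$ of Lemma 10 over the stages within $[0,RT]$. It suffices to treat finite $T$ and pass to the limit.

If $\mathcal S=\emptyset$, then $Z=W$. Lemma 10 and the inequality $\|e_R\|\le R\,\mathcal E_R(T)$ prove (6).

Suppose $\mathcal S\ne\emptyset$. Then $Z=W$ on $[0,t_\kappa]$, and $H(w_\kappa)\le\rho+M\delta\lesssim1+\delta$. Apply Lemma 11 from time $t_\kappa$. By (10), its clock has derivative $Q_k$ during step $k$, as in (5). Hence $Z$ is defined for all times. On $[t_\kappa,\infty)$, the curve $\Pi Z$ is an $O(1+\delta)$-soft path of the margin system, and $\|Z-\Pi Z\|\lesssim1+\delta$.

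Put
$$t_-=\min\{t_\kappa,t_*\},\qquad t_+=\max\{t_\kappa,t_*\},\qquad\varepsilon=1+\delta+\|Z(t_-)-X(t_-)\|.$$
If $t_-=t_*$, Lemma 12 gives $t_+-t_-\lesssim\varepsilon$. If $t_-=t_\kappa$, the same bound follows from (9), because
$$c(t_*-t_\kappa)\le H(X(t_\kappa))\le H(w_\kappa)+M\|Z(t_-)-X(t_-)\|.$$
The curves $X$ and $W$ have speed at most $M$, as does $\Pi Z$ after $t_\kappa$. Therefore
$$t_+-t_-\lesssim\varepsilon,\qquad\sup_{[t_-,t_+]}\|Z-X\|\lesssim\varepsilon. \tag{19}$$

Now split $[0,RT]$ at $t_-$ and $t_+$, ignoring empty pieces. For the upper bound, apply the first inequality in (14) to $(W,X)$ on the first piece. If $t_-\le RT$, this gives $\varepsilon\lesssim\Theta_R(T)$, and (19) controls the second piece. On the third piece, apply the same inequality to $(\Pi Z,X)$, whose initial distance is $O(\varepsilon)$.

For the lower bound, put $G=1+\delta+R\,\mathcal E_R(T)$. By the second inequality in (14), the first and third pieces contribute at most $e^{KG}$ to $D_R(T)$. If the second piece is nonempty, then $\varepsilon\le G$, so it contributes $O(G)$. Thus $\log(1+D_R(T))\lesssim G$. Since also $\|e_R\|\le G$, the proof is complete. ∎

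### B.6. Proof of Corollary 3

*Proof.* Part (a) follows from $D_R(T)\le nmRT$.

For (b), consider one idle index on one segment, restricted to $[0,T]$. If its gap has slope $\xi_{ij}^\top v\ne0$, its contribution to (4) is at most $1/|\xi_{ij}^\top v|$. If its gap is a constant $g>0$, the contribution is at most $RTe^{-Rg}$. If its gap is identically zero, the contribution is $R$ times the length of the interval. So $D_R(T)$ has order $R$ in the degenerate case and is bounded otherwise. Apply (6).

For (c), it suffices to show that, for almost all data, every idle gap on every possible segment has nonzero slope. There are finitely many such slopes, so $D_R(\infty)\le K$ then holds for all $u_0$ and $R$. We may assume that any $d$ or fewer of the $z_i$ are linearly independent, and any $d+1$ or fewer are affinely independent.

*Correction segments with $v\ne0$.* Let $F$ contain the samples with no idle index, and let $N$ contain those for which $(i,0)$ is idle. Then $V=\operatorname{span}\{z_i:i\in F\}$. Since $0\ne v\in V^\perp$,
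$$|F|\le d-1,\qquad N\ne\emptyset,\qquad v=\Pi_v\sum_{i\in N}p_iz_i.$$
The idle gap of a sample $j\notin F$ has slope $\pm z_j^\top v$. For fixed $F,N,j$, the displayed formula makes this a rational function of the data. It is nonzero when the $z_i$ with $i\in F$ are distinct coordinate vectors and all other features equal one further coordinate vector. Its zero set is therefore null.

*The remaining segments.* If the data are not strictly separable, then by (10) the representation of $0$ gives a nontrivial linear relation among the non-idle features. This relation involves at least $d+1$ of them. Hence $V=\mathbb R^d$, $C=\{0\}$, and $\mathcal S=\emptyset$, so the final constant segment has no idle index.

If the data are strictly separable, let $v\ne0$ be a second-stage velocity with non-idle set $F$. Since $v\in V^\perp$, it is the projection of the origin onto the affine hull of $\{z_i:i\in F\}$. These points lie in the hyperplane $z^\top v=\|v\|^2$, so $|F|\le d$. For $j\notin F$, the slope is $z_j^\top v-\|v\|^2$. Once the features in $F$ are fixed, this vanishes only for $z_j$ in a hyperplane.

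The union of these finitely many null sets is null. ∎

## Appendix C. Proof of the Logarithmic Expansion

In this appendix, paths are families indexed by large $R$, and *soft* means $O(1)$-soft. Constants may depend on any fixed quantity, but not on $R$.

Call a one-group system *separable* if its vectors have positive inner product with a common vector. Along its flows, $-f$ grows at a rate bounded away from zero. Comparing a soft path $Y$ with the flow from $Y(s)$ by (16) gives
$$c(s'-s)-O(1)\le f(Y(s))-f(Y(s'))\le O(s'-s),\qquad s\le s'. \tag{20}$$

### C.1. Motion along one segment

For a velocity $v\ne0$ of a system $\mathcal A$, let
$$J=\{(i,j)\in\mathcal I(v):\xi_{ij}^\top v=0\}.$$
If $J\ne\emptyset$, let $\mathcal A_v$ be the one-group system $(\xi_{ij})_J$. Its potential is $-b_v$, where $b_v(x)=\min_J\xi_{ij}^\top x$. This system is separable by Lemma 6(b), and it has fewer indices than $\mathcal A$.

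**Lemma 13 (Reduced motion).** *Suppose that $J\ne\emptyset$, $\Delta\ge2$, and $x,x+\Delta v\in C_v$. Let $W$ be a soft path of $\mathcal A$ with $W(0)=x+O(1)$. Then there are a soft path $Y$ of $\mathcal A_v$ and a time $s\ge0$ such that*
$$Y(0)=x+O(1),\qquad W(\Delta/2)=Y(s)+\tfrac\Delta2v+O(1),\qquad b_v(Y(s))=\max\{b_v(x),\log\Delta\}+O(1).$$

*Proof.* By (16), $W(t)=x+tv+O(\log(2+t))$ for $t\le\Delta$. Along this line, an idle index outside $J$ has a nonnegative affine gap with nonzero slope. The gap is thus at least $ct$ on $[0,\Delta/2]$. By (11), the weight of this index has bounded integral over $[0,\Delta/2]$.

Delete these indices, renormalize the remaining weights in each group, and integrate the resulting velocity from $W(0)$. This produces a curve $W'=W+O(1)$ on $[0,\Delta/2]$. Since $v\in V^\perp$, the remaining vectors of a group all have the same inner product with $v$. Hence $W'(t)-tv$ is soft for the system $\mathcal A'$ formed by the remaining vectors $a_{ij}-v$. Extend it beyond $\Delta/2$ as a $0$-soft path.

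The representations of $0$ in $\mathcal A'$ are those of $v$ in $\mathcal A$. Thus the idle set of $0$ in $\mathcal A'$ is $J$, with the same $V$ and $\xi_{ij}$, and the cone $C_0$ of $\mathcal A'$ contains $x$. Lemma 11 gives a soft path $Y$ of $\mathcal A_v$ with $W'(t)-tv=Y(s(t))+O(1)$. Taking $s=s(\Delta/2)$ proves the first two claims.

By (17),
$$\frac\Delta2=\int_0^se^{\,b_v(Y(s'))+O(1)}\,ds'.$$
The left inequality in (20) now gives $b_v(Y(s))\ge\max\{b_v(x),\log\Delta\}-O(1)$. If $s\ge1$, the last unit of the integral and the right inequality in (20) give $b_v(Y(s))\le\log\Delta+O(1)$. If $s<1$, then $b_v(Y(s))\le b_v(x)+O(1)$. ∎

### C.2. Finite Construction of the Corrections

Let $\mathbb L$ be the space of finite real linear combinations of $\ell_0,\ell_1,\dots$, ordered by their values at large $R$. Every nonzero element tends to $\pm\infty$, so two elements that differ by $O(1)$ are equal. If $\Delta\in\mathbb L$ is positive with leading term $a\ell_k$, then $\log\Delta=\ell_{k+1}+O(1)$. For $x\in\mathbb L^d$, the velocity $v(x)$ is eventually independent of $R$, and $f(x)\in\mathbb L$.

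The procedure $\mathrm{Run}(\mathcal A,x,\tau,\sigma)$ takes a point $x\in\mathbb L^d$, a nonnegative time limit $\tau\in\mathbb L\cup\{\infty\}$, and a level $\sigma\in\mathbb L\cup\{-\infty\}$. At least one of $\tau$ and $\sigma$ must be finite. The system $\mathcal A$ is either a separable one-group system, or the correction system with $\sigma=0$.

Set $t=0$, and repeat the following round while $t<\tau$ and $f(x)>\sigma$.

1. Put $v=v(x)$, which is nonzero. For $y\in\mathbb L^d$, define
$$\Delta(y)=\min\Big\{\tau-t,\ \frac{-v^\top y-\sigma}{\|v\|^2},\ \min_{\xi_{ij}^\top v<0}\frac{\xi_{ij}^\top y}{|\xi_{ij}^\top v|}\Big\}.$$
By Lemma 7, $\Delta(x)>0$. Let its leading term be a multiple of $\ell_k$.
2. If $J=\emptyset$, put $\hat x=x$. Otherwise let $\hat x$ be the point returned by $\mathrm{Run}(\mathcal A_v,x,\infty,-\ell_{k+1})$.
3. Replace $(x,t)$ by $\big(\hat x+\Delta(\hat x)v,\ t+\Delta(\hat x)\big)$.

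When the loop ends, return $(x,t)$.

**Lemma 14 (Correctness of the construction).** *The procedure terminates and returns $(x',t')\in\mathbb L^d\times\mathbb L$ with $0\le t'\le\tau$. Either $t'=\tau$ or $f(x')=\min\{f(x),\sigma\}$. Every soft path with $W(0)=x+O(1)$ satisfies $W(t')=x'+O(1)$. Moreover, in each round, $\hat x-x$ and $\Delta(\hat x)-\Delta(x)$ are $O(\ell_{k+1})$, and*
$$W(t+\theta)=\hat x+\theta v+O(1),\qquad\hat x+\theta v\in C_v,\qquad\text{uniformly for }\tfrac12\Delta(x)\le\theta\le\Delta(\hat x). \tag{21}$$

*Proof.* We use induction on the number of indices of $\mathcal A$. Suppose that $W(t)=x+O(1)$ at the start of a round. Write $\Delta=\Delta(x)$, so that $x,x+\Delta v\in C_v$.

If $J=\emptyset$, all idle gaps have nonzero slope. The integral $D$ along this line is then bounded, and Lemma 10 gives (21).

Otherwise, take $Y$ and $s$ from Lemma 13, applied to $W(t+\cdot)$. By induction, the recursive call returns $(\hat x,s')$ with
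$$Y(s')=\hat x+O(1),\qquad b_v(\hat x)=\max\{b_v(x),\ell_{k+1}\}.$$
Thus $b_v(Y(s))-b_v(Y(s'))=O(1)$, and (20) gives $s-s'=O(1)$. Hence
$$W(t+\Delta/2)=\hat x+\tfrac\Delta2v+O(1).$$
Since $b_v(x)\ge0$, (20) also gives $s'=O(\ell_{k+1})$. Therefore $\hat x-x$ and $\Delta(\hat x)-\Delta$ are $O(\ell_{k+1})=o(\Delta)$. The $V$-component of $\hat x$ is a bounded element of $\mathbb L^d$, because $x\in V^\perp$ and $Y$ moves parallel to $V^\perp$. So $\hat x\in V^\perp$.

Consider the quantities $\xi_{ij}^\top(\hat x+\theta v)$ for idle indices and $\Delta/2\le\theta\le\Delta(\hat x)$.

- Those with positive slope are at least $c\Delta-O(\ell_{k+1})>0$.
- Those with negative slope are nonnegative, by the definition of $\Delta(\hat x)$.
- Those indexed by $J$ are at least $\ell_{k+1}$.

This part of the line therefore lies in $C_v$ and is a flow. Its integral $D$ is $O(1+\Delta e^{-\ell_{k+1}})=O(1)$, so Lemma 10 proves (21). In particular, $W(t)=x+O(1)$ holds again after step 3.

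After step 3 we have $t\le\tau$ and $f(x)\ge\sigma$. Either one of these is an equality and the procedure stops, or the line leaves $C_v$ at the new point. In the latter case, the next round has strictly smaller speed by Lemma 7. There are finitely many velocities, so the procedure terminates. ∎

### C.3. Proof of Theorem 4

*Proof.* Use $W$ and $Z$ from Appendices B.4 and B.5. In each round, $x$ and $x+\Delta(x)v$ lie in the closed cone $C_v$, and the corrections are $O(\log R)$. Dividing by $R$ and taking limits shows that the coefficients of $R$ in the successive points and times follow a flow of the system.

*The entry point.* Let $(x^\circ,t^\circ)$ be returned by the procedure for the correction system with $x=Ru_0$, $\tau=\infty$, and $\sigma=0$. Then $x^\circ\in C$ and $W(t^\circ)=x^\circ+O(1)$. All rounds have nonzero velocity, so the coefficients of $R$ in $x^\circ$ and $t^\circ$ are $E$ and $\tau_*$.

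If $\mathcal S=\emptyset$, the constant flow at $x^\circ$ has no idle index. Lemma 10 gives $W(t)=x^\circ+O(1)$ for all $t\ge t^\circ$, which proves (7) on the final segment.

If $\mathcal S\ne\emptyset$, Lemma 12 gives $t_\kappa\le t^\circ+O(1)$. Suppose that $t_\kappa<t^\circ$. By Lemma 11, $H(W)=O(1)$ on $[t_\kappa,t^\circ]$. On the other hand, (21) for the last round gives
$$H(W(t^\circ-\theta))=\theta\|v\|^2+O(1)$$
for $\theta$ between $0$ and a bound that tends to infinity. Hence $t_\kappa=t^\circ+O(1)$ in every case. After time $t_\kappa$, the curve $\Pi Z=Z+O(1)$ is therefore a soft path of the margin system that starts at $x^\circ+O(1)$.

*The expansion.* Let $I$ be a segment with velocity $v\ne0$ and left endpoint $r_I$, and fix $r$ in its interior. If $I$ belongs to Stage 1, run the correction system from $Ru_0$ with $\tau=Rr$ and $\sigma=0$. This run ends at its time limit, since $H(P)>0$ on $[0,r]$. If $I$ belongs to Stage 2, run the margin system from $x^\circ$ with $\tau=Rr-t^\circ$ and $\sigma=-\infty$, and add $t^\circ$ to its times.

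Different rounds of a run have different speeds, so a single round traces $[r_I,r]$ at leading order. Let $t$ be its starting time. By (21),
$$Z(Rr')=\hat x+(Rr'-t)v+O(1)=RP(r')+h+O(1),$$
uniformly for $r'$ in compact subsets of $((r_I+r)/2,\,r)$. Here $h\in\mathbb L^d$ has no term in $R$ and does not depend on $r'$.

As $r$ varies, these open intervals cover the interior of $I$. The vectors $h$ agree on overlaps, because they differ by $O(1)$. They are therefore all equal, and compactness gives (7). The procedure uses only the data, weights, and $u_0$.

Finally, if $I$ is degenerate, some $(i,j)\in J$ has $\xi_{ij}^\top P=0$ on $I$. The round above has $k=0$, so $\xi_{ij}^\top h=\xi_{ij}^\top\hat x\ge\ell_1$. Hence $\xi_{ij}^\top h_{I,1}\ge1$. ∎

## Appendix D. Proofs for Path Functionals

*Proof of Corollary 5.* Each update has length at most $\delta$. The sets $\{w_k:k\le N_R\}$ and $\{RP(r):r\le S\}$ are therefore within Hausdorff distance $\delta+R\,\mathcal E_R(S)$. The function $H_{\rm ev}$ is Lipschitz and positively homogeneous, and $L_{\rm ev}-H_{\rm ev}$ is bounded. Theorem 2 gives the first inequality.

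For the second, write $\Theta=\Theta_R(\tau_*)$ and use the notation of Appendix B.5. Since $t_-\le t_*$, Theorem 2 and (19) give $t_+-t_-\lesssim\Theta$ and $\|Z-X\|\lesssim\Theta$ on $[0,t_+]$. Thus $|L(w_k)-H(X(t))|\lesssim\Theta$ for $k<\kappa$ and $t\in[t_k,t_{k+1}]$. Also $H(X)\lesssim\Theta$ on $[t_-,t_+]$, because $H(X(t_*))=0$. Integrating yields
$$\sum_{k<\kappa}\eta_kL(w_k)=\int_0^{t_*}H(X)\,dt+O\big(\Theta(t_*+\Theta)\big).$$
By Lemma 6(a), $H(X)=-X^\top\dot X$ during correction. The integral therefore equals $R^2(\|u_0\|^2-\|E\|^2)/2$. ∎
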